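# On the Number of Counterexamples That Membership Queries Can Save

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maass and Turán showed that in every fixed dimension $d$, boxes, halfspaces and balls over $\{1,\dots,n\}^d$ are learnable from $\Theta(\log n)$ counterexamples. If polylogarithmically many membership queries are allowed, then boxes need only one counterexample and halfspaces need none. We show that balls behave differently. For fixed $d\ge4$, large $n$ and any budget of $q\le n^d-2$ membership queries, the optimal number of counterexamples for balls is $\Theta(\log n/\log(2+q/\log n))$. The lower bound holds for arbitrary hypotheses. Its proof encodes continued fractions in the grid points that lie close to a large sphere.

We also determine how far membership queries can improve the $O(d^2\log n)$ bound of Maass and Turán for halfspaces over at most $n$ arbitrary points in $\mathbf R^d$. For deterministic learners whose hypotheses are halfspaces, the worst case number of membership queries plus counterexamples is $\Theta(\min\{n,\ d^2\log n/\log d\})$ for all $n,d\ge2$. In both problems the lower bound is new, and it shows that a known variant of the halving algorithm is optimal up to a constant factor.

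## 1. INTRODUCTION

We work in Angluin's model of exact learning [A], with the notation of Maass and Turán [MT]. A concept class $\mathcal C\subseteq2^X$ over a finite domain $X$ is known to the learner, and a target $C\in\mathcal C$ is hidden from it. When the learner proposes a hypothesis $H\ne C$, it receives a counterexample $x\in H\Delta C$ chosen by the environment. It may also ask membership queries "$x\in C$?". The process ends when $C$ is proposed. Unless stated otherwise, learners are deterministic and take their hypotheses from $\mathcal C$. We set

$$\mathrm{LC}_q(\mathcal C):=\min\{E\mid\text{some learner always finishes with}\le q\text{ membership queries and}\le E\text{ counterexamples}\}.$$

We write $\text{LC-ARB}_q(\mathcal C)$ if all subsets of $X$ are allowed as hypotheses. Thus $\mathrm{LC}_0$ is the measure LC of [MT]. The measure $\text{LC-MEMB}(\mathcal C)$ charges one unit for each membership query and each counterexample.

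For $X\subseteq\mathbf R^d$, the classes $\mathrm{HALFSPACE}_X^d$ and $\mathrm{BALL}_X^d$ consist of the intersections of $X$ with halfspaces and with Euclidean balls. The subscript $n$ stands for $X=\{1,\dots,n\}^d$. It is shown in [MT, Theorem 4 and Proposition 11] that

$$\mathrm{LC}(\mathrm{HALFSPACE}^d_X)=O(d^2\log|X|),\qquad \mathrm{LC}(\mathrm{BALL}_n^d)=\Theta(\log n)\ \text{ for fixed }d.$$

We ask how far these two bounds can be lowered by membership queries.

A counterexample is an error made by the learner, whereas a membership query is only an experiment. Bshouty, Goldman, Hancock and Matar [BGHM] therefore studied how many errors can be traded for experiments, and they gave a generalized halving algorithm for this purpose. For geometric classes in fixed dimension one can often do far better than that algorithm. With polylogarithmically many membership queries, a union of a fixed number of boxes needs only a constant number of counterexamples [BGGM]. Halfspaces over the grid need none ([He], [CZ], see [Z]).

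Since [MT] learn balls by a reduction to halfspaces, one might expect the same for balls once a point of the target has been found. Theorem 2 shows that for $d\ge4$ this is false: balls allow no saving beyond that of generalized halving. The general lower bound of Auer and Long [AL] on the total number of queries gives this only when $q$ is below a constant multiple of $\log n$. For larger $q$ we know of no earlier lower bound for balls that grows with $n$.

For halfspaces over an arbitrary set of $n$ points, the method of certificates ([He], [HPRW]) lowers the total number of queries to $O(d^2\log n/\log d)$. The lower bounds that we know from the literature rest on the VC-dimension or on decision trees ([MT], [AL]), and these cannot exceed $\log|\mathcal C|=O(d\log n)$. Theorem 7 closes the gap. The closest earlier result is Auer's bound $\Omega(d^2\log n/\log d)$ for boxes over large grids [Au]. That bound does not survive membership queries, with which $O(d\log n)$ steps suffice for boxes.

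Balls are treated in Section 2 and halfspaces in Section 3. Section 4 compares the three geometric classes of [MT].

## 2. BOUNDS ON THE NUMBER OF COUNTEREXAMPLES FOR BALLS

Both of our upper bounds come from the following combination of the algorithm of [BGHM] with the certificates of [He] and [HPRW].

**Lemma 1.** Let $\mathcal C$ be $\mathrm{HALFSPACE}_X^d$ or $\mathrm{BALL}_X^d$, let $L\ge\ln|\mathcal C|$, and let $K\ge2$. Then $\mathcal C$ can be learned with at most $L/\ln K$ counterexamples and at most $KL+(d+2)L/\ln K$ membership queries.

**Proof.** For every $H\subseteq X$ outside $\mathcal C$ there are at most $d+2$ points on which no concept agrees with $H$. For halfspaces this is Kirchberger's theorem. For balls it is Helly's theorem, applied to the $d+1$ coefficients $(a,a_0)$ of the inequality $|x|^2+a\cdot x+a_0\le0$.

Let $V$ be the set of concepts consistent with the answers so far. If some point receives each label from at least $|V|/K$ members of $V$, ask for its label. This happens at most $KL$ times.

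Otherwise let $H$ be the majority vote of $V$. Propose $H$ if $H\in\mathcal C$, and query the $d+2$ points if not. Unless $H$ is the target, we find a point where $H$ is wrong, and $|V|$ drops by a factor of at least $K$. This happens at most $L/\ln K$ times. $\square$

We recall that $|\mathrm{HALFSPACE}_X^d|\le2|X|^d$. Lifting to a paraboloid gives $|\mathrm{BALL}_X^d|\le2|X|^{d+1}$.

**Theorem 2.** Fix $d\ge4$. For all sufficiently large $n$ and all $0\le q\le n^d-2$, both $\mathrm{LC}_q(\mathrm{BALL}_n^d)$ and $\text{LC-ARB}_q(\mathrm{BALL}_n^d)$ are

$$\Theta\left(\frac{\log n}{\log(2+q/\log n)}\right).$$

**Proof.** For the upper bound put $L=\ln(2n^{d(d+1)})$ and $K=q/L-2(d+2)$. If $K\ge2$, apply Lemma 1. Otherwise $q=O(\log n)$, and the bound $O(\log n)$ of [MT] suffices.

For the lower bound we construct a family of balls that acts like a combination lock, whose digits have to be found one after another. Write $[b]=\{1,\dots,b\}$. We call a family $(C_w)_{w\in[b]^k}$ of concepts a *$(b,k)$-lock* if the following hold for every word $p$ over $[b]$ of length less than $k$.

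- **(L1)** For every point $x$ there is a digit $a$ such that $x$ has the same label in all $C_w$ for which $w$ begins with $p$ but not with $pa$.
- **(L2)** For every digit $a$ there is a point $x_{pa}$ such that, for $w$ beginning with $p$, we have $x_{pa}\in C_w$ if and only if $w$ begins with $pa$.

Condition (L1) is the demanding one. It concerns every point of the domain, and we are not free to discard inconvenient grid points.

**Lemma 3.** For every $(b,k)$-lock there is a rule for choosing counterexamples with the following property. For any deterministic learner with arbitrary hypotheses, at most $\binom{q+E+k}{k}b^E$ of the targets $C_w$ are identified within $q$ membership queries and $E$ counterexamples.

**Proof.** We attach to each query a word in $[b]^k$, called its *guess*, which is built digit by digit. For a membership query $x$, extend the current word $p$ by a digit given by (L1). For a hypothesis $H$, extend $p$ by $a$ if $x_{pa}$ is the only one of $x_{p1},\dots,x_{pb}$ in $H$, and by $1$ if there is no such $a$. The guess of the hypothesis $C_w$ is $w$.

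Suppose that the target is $C_w$ and that the guess differs from $w$. Let $p$ be their longest common prefix, and let $a$ be the next digit of $w$. For a membership query $x$, the answer is determined by $x$ and $p$, by (L1). A hypothesis $H$ must be wrong on one of $x_{p1},\dots,x_{pb}$. The environment returns the first such point, which is determined by $H$, $p$ and $a$. If the guess equals $w$, the environment gives any fixed legal answer.

Consider a successful run, up to the first query whose guess is $w$. At most $q+E$ queries precede that one. For $i=1,\dots,q+E$ let $\ell_i$ be the length of the longest prefix that $w$ shares with one of the first $i$ guesses, with $\ell_i=k$ from that query on. Record this nondecreasing sequence. Record also the digit $a$ for each of the preceding hypotheses, padded to $E$ digits. There are at most $\binom{q+E+k}{k}b^E$ records.

The record determines $w$, because it lets us replay the run. Before query $i$ we know the first $\ell_{i-1}$ digits of $w$, where $\ell_0=0$. If the $i$-th guess deviates from these digits, we can read off its common prefix with $w$. Otherwise this prefix has length $\ell_i$. So either the guess is recognized as $w$, or we can compute the answer and continue. $\square$

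We first build a lock on the integer points of a hyperboloid,

$$Y:=\{u\in\mathbf Z^3\mid Q(u)=2\},\qquad Q(u):=u_1^2+u_2^2-u_3^2 .$$

The tool is the classical action of continued fractions on indefinite binary quadratic forms.

**Lemma 4.** Let $b\ge2$, $k\ge1$ and $R\ge3(5b)^{2k}$. There are integer vectors $c_w\in[-R,R]^3$, $w\in[b]^k$, such that $c_w\cdot u\neq0$ for all $u\in Y$, and the sets $\{u\in Y\mid c_w\cdot u<0\}$ form a $(b,k)$-lock. The points required in (L2) can be chosen in $[-R,R]^3$.

**Proof.** By a *form* we mean a polynomial $F(s,t)=\alpha s^2-2\beta st+\gamma t^2$ with integers $\alpha,\beta,\gamma$ and $\beta^2-\alpha\gamma=2$. Since $\sqrt2$ is irrational, $\alpha\ne0$ and $F$ does not vanish at any nonzero integer vector. The roots of $F(\theta,1)$ are at distance $2\sqrt2/|\alpha|<3$. Composition with an integer matrix of determinant $\pm1$ takes forms to forms.

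To $u\in Y$ we assign the form $F_u$ with

$$(\alpha,\beta,\gamma)=(u_3+u_1,\ u_2,\ u_3-u_1).$$

Every form with odd $\alpha$ and $\gamma$ arises in this way.

For a digit $a$ let $T_a=\begin{pmatrix}4a&1\\1&0\end{pmatrix}$. For a word $p=a_1\dots a_i$ let $T_p=T_{a_1}\cdots T_{a_i}$ and $v_p=T_p\binom10$. The entries of $T_p$ and $T_p^{-1}$ are at most $(5b)^i$ in absolute value. By induction on the length, if $p$ begins with $a$ and $v_p=(s,t)$, then

$$t\ge1\quad\text{and}\quad s/t\in I_a:=[4a,\,4a+\tfrac14].$$

For $w\in[b]^k$ with $v_w=(s,t)$ put $c_w=(s^2-t^2,\,-2st,\,s^2+t^2)$. Then $c_w\in[-R,R]^3$, and $c_w\cdot u=F_u(v_w)\ne0$ for all $u\in Y$.

To verify (L1), write $w=pw'$, so that $F_u(v_w)=F'(v_{w'})$ for the form $F'=F_u\circ T_p$. The intervals $I_a$ are more than $3$ apart. Hence the closed interval between the roots of $F'(\theta,1)$ meets at most one of them. On all the others $F'(\theta,1)$ has the sign of its leading coefficient.

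To verify (L2), consider the form $P_a(s,t)=(s-(4a+1)t)^2-2t^2$. The polynomial $P_a(\theta,1)$ is negative on $I_a$ and positive on the other intervals. So for $w$ beginning with $p$, the form $F=P_a\circ T_p^{-1}$ is negative at $v_w$ exactly if $w$ begins with $pa$.

Modulo $2$, the matrix $T_p^{-1}$ is a permutation matrix, and $P_a(1,0)$ and $P_a(0,1)$ are odd. Hence $F(1,0)$ and $F(0,1)$ are odd, and $F=F_u$ for some $u\in Y$. Finally $F=\lambda^2-2\mu^2$ for linear forms $\lambda,\mu$ with coefficients of absolute value at most $(5b)^k$. Thus $|u_i|\le3(5b)^{2k}\le R$. $\square$

A sphere is convex and the hyperboloid is not. Nevertheless, in a suitably skew basis of $\mathbf Z^4$ the form $Q$ appears as a lower order term of the squared Euclidean norm, and the leading term can be cancelled by a linear one.

**Lemma 5.** Let $d\ge4$, let $n$ be sufficiently large, and let $R$ be the least integer with $n\le4R^{15}$. If $b\ge2$, $k\ge1$ and $3(5b)^{2k}\le R$, then $\mathrm{BALL}_n^d$ contains a $(b,k)$-lock.

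**Proof.** Let first $d=4$, and put $M=R^7$, $N=R^{14}$. Translate the grid by an integer vector so that it lies in $[-2NR,2NR]^4$ and contains all integer points of $[-\frac32NR,\frac32NR]^4$. Introduce new coordinates $(z,u)=(z,u_1,u_2,u_3)$ for a point $y$ by

$$y_1=(N+M)u_1+z,\quad y_2=(N+M)u_2+u_1,\quad y_3=(N-M)u_3+u_2,\quad y_4=u_3 .$$

Solving these equations from the last to the first shows that they define a linear bijection of $\mathbf Z^4$. With $c_w$ from Lemma 4, let

$$G_w(y):=|y|^2-N^2z-4NM+R^4\,c_w\cdot(y_1,y_2,y_3).$$

Since $z$ is linear in $y$ and $G_w(0)<0$, the inequality $G_w\le0$ defines a ball. We determine the sign of $G_w$ at every grid point.

Suppose that $|z|>20R^2$. The terms other than $N^2z$ add up to at most $18N^2R^2$ in absolute value. So $G_w(y)$ has the sign of $-z$, whatever $w$ is.

Suppose that $|z|\le20R^2$. The first three equations give in turn $|u_1|,|u_2|,|u_3|\le3R$. Therefore, with absolute implied constants,

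$$|y|^2=N^2|u|^2+2NM\,Q(u)+O(NR^3),\qquad c_w\cdot(y_1,y_2,y_3)=N\,c_w\cdot u+O(R^9).$$

It follows that

$$G_w(y)/N=R^{14}\big(|u|^2-z\big)+2R^7\big(Q(u)-2\big)+R^4\,(c_w\cdot u)+O(R^3).$$

The three numbers $|u|^2-z$, $\;Q(u)-2$ and $c_w\cdot u$ are integers of size $O(R^2)$. They do not all vanish, by Lemma 4. For large $R$, the sign of $G_w(y)$ is thus the sign of the first of them that is not zero.

So every grid point either has the same label in all of our balls, or has the labels of a point $u\in Y$ in the lock of Lemma 4. This proves (L1). Conversely, for $u\in Y\cap[-R,R]^3$, the point with coordinates $(|u|^2,u)$ belongs to the grid and has the labels of $u$. This proves (L2).

For $d>4$ let the further coordinates range over $\{0,\dots,n-1\}$, and add $\sum_{j>4}(y_j^2+Dy_j)$ to $G_w$. For large $D$, every grid point with a nonzero further coordinate lies outside all the balls. $\square$

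We now complete the proof of Theorem 2. Put $\xi=2+q/\log n$ and $b=\lceil\xi^\Gamma\rceil$, where $\Gamma\ge8$ is a large absolute constant. Let $k\ge0$ be maximal with $3(5b)^{2k}\le R$.

If $k=0$, then $\log\xi=\Omega(\log n)$, and it suffices to force one counterexample. All singletons are balls, and after at most $n^d-2$ negative answers two of them remain. So the first hypothesis can be refuted.

If $k\ge1$, then $k\ge c_1\log n/\log b$ for an absolute constant $c_1\in(0,1)$ that does not depend on $\Gamma$. For $E=\lfloor k/2\rfloor$ we get

$$e\,(q+E+k)/k\ \le\ e\,\xi\log b/c_1\ \le\ b^{1/4},$$

because $\xi\le b^{1/8}$ and $b\ge2^\Gamma$ is large. By Lemmas 3 and 5, the fraction of the $b^k$ balls that are identified within $q$ membership queries and $E$ counterexamples is at most

$$\binom{q+E+k}{k}\,b^{E-k}\ \le\ b^{-k/4}\ \le\ n^{-c_1/4}.\tag{1}$$

Hence more than $k/2=\Omega(\log n/\log\xi)$ counterexamples are needed. $\square$

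The rule in Lemma 3 does not depend on the learner, so (1) may be averaged over coin tosses.

**Corollary 6.** There is an absolute constant $c>0$ such that the following holds for $d\ge4$, large $n$ and $q\le n^c$. For every randomized learner with arbitrary hypotheses, there are a target in $\mathrm{BALL}_n^d$ and a rule for choosing counterexamples such that the probability of finishing within $q$ membership queries and $c\log n/\log(2+q/\log n)$ counterexamples is at most $n^{-c}$. $\square$

**Remark.** The singletons show that it is hard to find a first point of a ball by membership queries. The lock is hard for another reason. For $d=4$, each of its balls contains about half of the grid, and all of them agree with the known halfspace $z>0$ outside a fixed set of $O(R^5)=O(n^{1/3})$ points.

## 3. BOUNDS ON THE TOTAL NUMBER OF QUERIES FOR HALFSPACES

We now let the dimension grow, and we count both kinds of queries.

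**Theorem 7.** For all $n,d\ge2$,

$$\max_{X\subseteq\mathbf R^d,\ |X|\le n}\text{LC-MEMB}(\mathrm{HALFSPACE}_X^d)=\Theta\left(\min\left\{n,\ \frac{d^2\log n}{\log d}\right\}\right).$$

**Proof.** The upper bound $n$ is trivial. The other upper bound is Lemma 1 with $K=2\sqrt d$.

For the lower bound we construct, for all $m\ge2$ and $r\ge1$, a set $X\subseteq\mathbf R^{4m}$ with

$$|X|\le(4m)^{3r-1}\qquad\text{and}\qquad\text{LC-MEMB}(\mathrm{HALFSPACE}_X^{4m})\ge r\binom m2.\tag{2}$$

This suffices. If $d\ge8$ and $n\ge d^2$, take $m=\lfloor d/4\rfloor$ and the largest $r$ with $d^{3r-1}\le n$. Then $5r\ge\log n/\log d$. If $64\le n<d^2$, the same choice in dimension $\lfloor\sqrt n\rfloor$ gives $\Omega(n)$. In the remaining cases the bound $\Omega(\log n)$ for collinear points [MT, Table 1] is enough.

The idea is to make the learner identify $r$ perfect matchings in succession, each between $m$ "columns" and $m$ "rows". For each of them we use the adversary for perfect matchings from [MT, Remark b to Table 1]. The work lies in making halfspaces vulnerable to this adversary, with only four dimensions per column for all $r$ matchings together.

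*Points as functions.* Let $\mathcal F$ be a finite set of nowhere vanishing real functions on a finite set $\Omega$, spanning a space $V$ of dimension at most $4m+1$. Choose a linear functional $\ell$ on $V$ with no zero in $\mathcal F$. The set $X=\{f/\ell(f)\mid f\in\mathcal F\}$ lies in the hyperplane $\ell=1$, which we place in $\mathbf R^{4m}$.

Every halfspace over $X$ can be written as $\{x\in X\mid\psi(x)>0\}$ for a linear functional $\psi$ with no zero in $X$. Knowing the label of $f/\ell(f)$ is the same as knowing the sign of $\psi(f)$, so we view concepts as assigning signs to the members of $\mathcal F$. Each $\omega\in\Omega$ yields a concept, through $\psi(f)=f(\omega)$. Moreover:

$(*)$ If $\sum_i\lambda_i\chi_if_i=0$ with signs $\chi_i\in\{\pm1\}$ and coefficients $\lambda_i\ge0$ that are not all zero, then no hypothesis gives every $f_i$ the sign $\chi_i$.

*Tests for one column.* Let $\varepsilon=1/(4m)$, and let $W$ be the space of functions of $s\in[m]$ that are polynomials of degree at most $2$ in $\varepsilon^s$. For $t\in[m]$ it contains

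$$\varphi_t(s):=\varepsilon^{2(s-t)}-2\varepsilon^{s-t}.$$

This function is positive for $s<t$, equals $-1$ for $s=t$, and lies in $(-2\varepsilon,0)$ for $s>t$. Hence $E_t:=-\varphi_t-2\varepsilon$ is positive at $t$ and negative elsewhere.

**Lemma 8.** There is a set of at most $3m+2$ nowhere vanishing functions in $W$, called *tests*, that includes $E_1,\dots,E_m$ and has the following properties.

- Each test is positive either everywhere or at exactly one row.
- For all $s,t\in[m]$, the function $\varphi_t-\varphi_t(s)+2\varepsilon$ is a nonnegative combination of tests that are positive at $s$.

**Proof.** For $0\le s\le m$ let $L_s(i)=(\varepsilon^i-\varepsilon^s)(\varepsilon^i-\varepsilon^{s+1})$. This is zero for $i\in\{s,s+1\}$ and positive for all other integers $i$. The tests are the constant $1$, the $E_t$, the functions $L_s+\eta$ for $0\le s\le m$, and the functions $\eta-L_{s-1}-L_s$ for $1\le s\le m$. For small $\eta>0$ they have no zeros, and the first property holds.

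The polynomial $\varphi_t-\varphi_t(s)$ has the root $\varepsilon^s$, so it equals $\alpha L_{s-1}+\beta L_s$ for some reals $\alpha,\beta$. With $\gamma=|\alpha|+|\beta|$ this is

$$(\alpha+\gamma)(L_{s-1}+\eta)+(\beta+\gamma)(L_s+\eta)+\gamma(\eta-L_{s-1}-L_s)-(\alpha+\beta+3\gamma)\eta .$$

For small $\eta$, adding $2\varepsilon$ makes the constant term nonnegative. $\square$

*The point set.* Let $\Omega$ consist of all sequences $\omega=(\sigma_1,\tau_1,\dots,\sigma_r,\tau_r)$, where $\sigma_i$ is a permutation of $[m]$ and $\tau_i\in[m^2]$ is a "tag". The tags will prevent membership queries from looking ahead.

A *history for round $e\in[r]$* is a sequence $h=(s_i,t_i)_{i<e}$ of pairs from $[m]\times[m^2]$. For a column $j\in[m]$ we say that $\omega$ *matches* $(j,h)$ if $(\sigma_i(j),\tau_i)=(s_i,t_i)$ for all $i<e$. Number the pairs injectively by integers $\nu(s,t)$. For $g\in W$ and small $\delta,\rho>0$ define

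$$A_{j,h}[g](\omega):=\delta^{-e}\Big(\sum_{i\le r}\delta^ig(\sigma_i(j))-\sum_{i<e}\delta^ig(s_i)\Big),$$

$$B_{j,h}(\omega):=\rho^{1-2e}\Big(\sum_{i\le r}\rho^i\nu(\sigma_i(j),\tau_i)-\sum_{i<e}\rho^i\nu(s_i,t_i)\Big)^2 .$$

If $\omega$ matches $(j,h)$, then $A_{j,h}[g](\omega)\to g(\sigma_e(j))$ as $\delta\to0$, and $B_{j,h}(\omega)\to0$ as $\rho\to0$. If it does not, then $B_{j,h}(\omega)\to\infty$ as $\rho\to0$.

Let $\mathcal F$ consist of the constant $1$ and of the functions

$$A_{j,h}[g]-B_{j,h},\qquad\kappa-B_{j,h},\qquad\kappa+B_{j,h},$$

for all columns $j$, histories $h$ and tests $g$. Here $\kappa=1/(4m\Lambda)$, where $\Lambda\ge1$ bounds the sum of the coefficients in each combination of Lemma 8. We choose first $\delta$ and then $\rho$ so small that the signs at $\omega$ are as follows.

| | $A_{j,h}[g]-B_{j,h}$ | $\kappa-B_{j,h}$ | $\kappa+B_{j,h}$ |
|---|---|---|---|
| $\omega$ matches $(j,h)$ | sign of $g(\sigma_e(j))$ | $+$ | $+$ |
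| otherwise | $-$ | $-$ | $+$ |

There are at most $2m^{3r-2}$ pairs $(j,h)$, so $|\mathcal F|\le1+2m^{3r-2}(3m+4)\le(4m)^{3r-1}$. All of $\mathcal F$ lies in the span of $1$ and four functions per column. These are $\sum_i\delta^i\varepsilon^{\sigma_i(j)}$, $\;\sum_i\delta^i\varepsilon^{2\sigma_i(j)}$, $\;\sum_i\rho^i\nu(\sigma_i(j),\tau_i)$ and the square of the last one. So $\dim V\le4m+1$.

*The adversary.* There are $r$ rounds of $\binom m2$ queries each. When round $e$ begins, $\sigma_i$ and $\tau_i$ have been fixed for $i<e$. Let $h_j$ be the resulting history of column $j$.

During the round the adversary forbids pairs $(j,s)$, at most one per query. A permutation $\sigma$ is *live* if no pair $(j,\sigma(j))$ has been forbidden in this round. The adversary always keeps some permutation live. It follows that before each query at least two are live. Indeed, a live permutation has $\binom m2$ neighbors obtained by exchanging two values, and a forbidden pair excludes at most one of them.

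A membership query is answered as follows.

- If it involves a history for a later round, give the sign in the second line of the table.
- If it is $A_{j,h_j}[g]-B_{j,h_j}$, where $g$ is positive only at $s$, forbid $(j,s)$ and answer "$-$", provided that some permutation stays live. Otherwise all live permutations map $j$ to $s$, and the answer is "$+$".
- In all other cases the sign is determined by the earlier rounds.

Now suppose that a hypothesis is proposed. Let $t$ be the least row for which $\sigma^{-1}(t)$ is not the same for all live $\sigma$. Call a column $j$ *settled* if the live permutations map it to a row $s_j<t$. Put

$$g_j:=\varphi_t-\varphi_t(s_j)+2\varepsilon\ \text{ for settled }j,\qquad g_j:=\varphi_t+2\varepsilon=-E_t\ \text{ for the other }j.$$

Write $g_j=\chi_j\sum_g\lambda_{j,g}\,g$, with tests $g$ and coefficients $\lambda_{j,g}>0$. For settled $j$ we take $\chi_j=+1$ and the combination from Lemma 8. For the other $j$ we take $\chi_j=-1$ and the single test $E_t$.

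Let $\Delta=\sum_{i=e}^r\delta^{i-e}\ge1$. The map $g\mapsto A_{j,h_j}[g]$ is linear and takes the constant $1$ to the constant $\Delta$. Also $\sum_jA_{j,h_j}[\varphi_t]=\Delta\sum_s\varphi_t(s)$ on all of $\Omega$, since the entries of $\omega$ and of the fixed past are permutations. Hence $\sum_jA_{j,h_j}[g_j]$ is the constant

$$\Delta\Big(\sum_{s\ge t}\varphi_t(s)+2\varepsilon m\Big)\le-\tfrac12 .$$

Consequently

$$\sum_{j,g}\lambda_{j,g}\Big(\chi_j\big(A_{j,h_j}[g]-B_{j,h_j}\big)+\big(\kappa+\chi_jB_{j,h_j}\big)\Big)$$

is a constant of value at most $-\frac12+\kappa m\Lambda=-\frac14$. Adding a positive multiple of the function $1$ gives zero.

Prescribe the sign $\chi_j$ for each function $A_{j,h_j}[g]-B_{j,h_j}$ in this sum, and the sign $+$ for $1$ and for each $\kappa+\chi_jB_{j,h_j}$. By $(*)$ the hypothesis violates one of these signs. The adversary returns that point as a counterexample. If it comes from the test $E_t$ of an unsettled column $j$, the adversary forbids $(j,t)$, and some permutation stays live by the choice of $t$. Every other prescribed sign is already correct for all live permutations.

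At the end of the round the adversary fixes a live permutation as $\sigma_e$. It fixes a tag $\tau_e$ that is not the $e$-th tag of any history in a membership query of this round. This is possible because $\binom m2<m^2$. With this choice none of those later histories will be matched, so all answers of the round remain correct however $\omega$ is completed. This proves (2). $\square$

**Remark.** Let $n\ge d^2$ and $q^*=d^2\log n/\log d$. For the hard point sets, $\mathrm{LC}_q=\Omega(q^*)$ as long as $q$ is at most a small constant multiple of $q^*$. Once $q$ is a large constant multiple of $q^*$, Lemma 1 gives $\mathrm{LC}_q=O(q^*/d)$. Thus a constant factor in the number of experiments changes the number of errors by a factor $\Omega(d)$.

## 4. COMPARISON OF THE GEOMETRIC CONCEPT CLASSES

Boxes, halfspaces and balls share one column in the table of [MT]. Counting the two kinds of queries separately distinguishes all three.

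**TABLE 1** (fixed $d\ge4$; nonconstant entries are orders of growth)

| | $\mathrm{BOX}_n^d$ | $\mathrm{HALFSPACE}_n^d$ | $\mathrm{BALL}_n^d$ |
|---|---|---|---|
| LC | $\log n$ | $\log n$ | $\log n$ |
| LC-MEMB | $\log n$ | $\log n$ | $\log n$ |
| $\mathrm{LC}_q$ for $q=(\log n)^c$, fixed $c\ge d$ | $1$ | $0$ | $\log n/\log\log n$ |

**Remarks to Table 1.**

a) The first two rows are from [MT]. For a box, a counterexample to the empty hypothesis is followed by $2d$ binary searches. Halfspaces over the grid are learnable with $O(\log^{d-1}n/\log\log n)$ membership queries alone ([He], [CZ], see [Z]). The last entry is Theorem 2.

b) By Theorem 2, for fixed $d\ge4$ a bounded number of counterexamples suffices for balls if and only if $q=n^{\Omega(1)}$.

c) Our lower bounds allow the learner unlimited computation. We make no claim about the running time of the algorithm in Lemma 1.

d) Lemma 5 needs three coordinates for the hyperboloid and a fourth to cancel the leading term of the norm. We do not know whether Theorem 2 holds for $d=2$ or $d=3$.

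## References

[A] D. Angluin. Queries and concept learning, Machine Learning, 2, (1988), 319–342.

[Au] P. Auer. On-line learning of rectangles in noisy environments, Proc. of COLT 1993, 253–261.

[AL] P. Auer, P. M. Long. Structural results about on-line learning models with and without queries, Machine Learning, 36, (1999), 147–181.

[BGGM] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, H. D. Mathias. Exact learning of discretized geometric concepts, SIAM J. Comput., 28, (1998), 674–699.

[BGHM] N. H. Bshouty, S. A. Goldman, T. R. Hancock, S. Matar. Asking questions to minimize errors, J. Comput. System Sci., 52, (1996), 268–286.

[CZ] A. Yu. Chirkov, N. Yu. Zolotykh. On the number of irreducible points in polyhedra, arXiv:1306.4289.

[He] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning, Proc. of COLT 1995, 108–117.

[HPRW] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn?, J. ACM, 43, (1996), 840–862.

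[MT] W. Maass, Gy. Turán. On the complexity of learning from counterexamples, Proc. of FOCS 1989, 262–267.

[Z] E. Zamaraeva. On teaching sets of k-threshold functions, arXiv:1502.04340.
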